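\documentclass[10pt,twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Snc}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Zed}{\mathbf{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Temporal Logic over Decidable Constraint Systems:\\
A Short Decidability Proof for $k$-Partial Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Bersani, Frigeri, Morzenti,
Pradella, Rossi and San Pietro on CLTLB($\D$), linear temporal logic with past
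operators and constraints from a system $\D$: satisfiability over $k$-partial
valuations is decidable whenever consistency of finite sets of $\D$-literals
is. As in their proof, a negated constraint stands for the complement
relation; we show that the theorem fails if it is read classically instead.
The new proof guesses which constraints hold in a finite window, and then asks
one question about $\D$ and one about propositional temporal logic. It needs
neither the elimination of past operators nor an automaton over constraints.
\end{abstract}

\section{Introduction}

Adding arithmetic constraints to Propositional Linear Temporal Logic with Both
future and past operators (PLTLB) gives a language for describing
infinite-state systems. The resulting logic, CLTLB($\D$), is undecidable even
for simple constraint systems $\D$. Bersani et al.~\cite{BFM10} recover
decidability by changing the models. In a \emph{$k$-partial valuation},
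variables must have exactly one value only in a finite window around the
instants $0,\dots,k$, while time remains infinite and formulae are
unrestricted. Their main result \cite[Theorem~5]{BFM10} is that satisfiability
over such valuations is decidable if consistency in $\D$ is, negated
constraints being read as complement relations.

Their proof sketch has five steps. Past operators are removed by Gabbay's
Separation Theorem \cite{G87}, lifted to CLTLB($\D$). Constraints are put in
disjunctive normal form. A B\"uchi automaton is built whose letters are sets
of conjunctions of constraints. The automaton is searched for a consistent
initial path that can be continued into an accepting component. Finally, the
values along this path are completed to a model, a step whose verification is
left to the reader.

We prove the same theorem by starting from the completion suggested in that
last step, which gives variables no value outside the window. It makes every
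constraint true, except for finitely many instances that can be listed in
advance. These few instances can be handled inside the formula, by conjuncts
$\X^i\neg p$. The first four steps then give way to a yes/no test of PLTLB
satisfiability, and the last is verified by a distinction of two cases. The
only result used is the decidability of PLTLB. This cannot be avoided, since
it is the case of the theorem without constraints, and we include its
classical proof.

Section~\ref{sec:art} reviews earlier work, and Section~\ref{sec:logic}
recalls the logic. Section~\ref{sec:dec} contains the new proof.
Section~\ref{sec:scope} explains why the assumptions are needed and derives a
complexity bound. Section~\ref{sec:concl} concludes.

\section{State of the art}\label{sec:art}

Temporal logics with constraints were studied in \cite{CC00,DD02}. For integer
Difference Logic (DL), whose constraints are $x\sim y+d$ and $x\sim d$ with
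${\sim}\in\{<,=\}$ and $d\in\Z$, satisfiability over total valuations is
undecidable even without past operators \cite{CC00,DG06}.

The closest work is \cite{BFM10}, which contains the only earlier proof of the
theorem that we know. The later article \cite{BFM14} avoids automata by an
encoding into $\D$ combined with uninterpreted functions. It solves a
different bounded problem, in which the symbolic model must itself be a lasso
of length $k+1$. The decidable fragments of \cite{GGGW23}, obtained by pruning
a tableau, concern finite traces.

The ingredients of our proof are known. The empty completion is due to
\cite{BFM10}. Time-indexed copies of variables come from bounded model
checking \cite{BCCZ99,dMRS02}. Treating constraints as propositional letters
is common to \cite{dMRS02,DD02,BFM10}, and in reactive synthesis
\cite{MB21,RS23} the abstract formula is likewise strengthened by conjuncts
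that carry information about the theory. That an atom occurring only
positively needs checking only when it is assigned true is familiar from lazy
SMT solving \cite{S07}. Our contribution is the observation that these ideas
reduce the theorem directly to its propositional case.

\section{The Logic CLTLB($\D$)}\label{sec:logic}

A \emph{constraint system} $\D=\langle D,\Pi\rangle$ consists of a nonempty
set $D$ and a family $\Pi$ of relations on $D$ of positive arity. Constants,
as in $x<y+3$, are part of the relation. A \emph{literal} is an expression
$R(z_1,\dots,z_n)$, where the $z_j$ are unknowns and $R$ is a member of $\Pi$
or the complement of one. A set of literals is \emph{consistent} if it has a
solution in $D$. We call $\D$ \emph{decidable} if consistency of finite sets
of literals is decidable.

Given a set $AP$ of propositions and a set $V$ of variables, terms $\tau$ and
formulae $\phi$ are generated by
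\[
\begin{aligned}
\tau &:= x \mid \X\tau \mid \Y\tau,\\
\phi &:= p \mid R(\tau_1,\dots,\tau_n) \mid \neg\phi \mid \phi\wedge\phi\\
 &\qquad \mid \X\phi \mid \Y\phi \mid \phi\U\phi \mid \phi\Snc\phi,
\end{aligned}
\]
with $x\in V$, $p\in AP$ and $R\in\Pi$. The atoms $R(\tau_1,\dots,\tau_n)$ are
called \emph{constraints}, and PLTLB is the fragment without them. The
\emph{depth} $|\tau|$ is the number of $\X$'s in $\tau$ minus the number of
$\Y$'s.

A \emph{cell} is a pair $(i,x)\in\Z\times V$, standing for the variable $x$ at
instant $i$. Let $c=R(\tau_1,\dots,\tau_n)$, and let $x_j$ be the variable of
$\tau_j$. The \emph{instance} of $c$ at $i\in\N$ is the literal
\[
c[i]=R\big((i+|\tau_1|,x_1),\dots,(i+|\tau_n|,x_n)\big),
\]
whose unknowns are cells.

In the ordinary semantics, a structure consists of a word $w:\N\to2^{AP}$ and
a \emph{total valuation}, which maps cells to $D$. (In \cite{BFM10}, $w$ is
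presented as the labelling of an infinite path.) At instant $i\in\N$, a
proposition $p$ holds if $p\in w(i)$, and a constraint $c$ holds if the
valuation solves $c[i]$. Boolean connectives are as usual, and:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\X\alpha$ holds at $i$ iff $\alpha$ holds at $i+1$;
\item $\Y\alpha$ holds at $i$ iff $i>0$ and $\alpha$ holds at $i-1$;
\item $\alpha\U\beta$ holds at $i$ iff, for some $j\ge i$, $\beta$ holds at
  $j$ and $\alpha$ holds throughout $[i,j)$;
\item $\alpha\Snc\beta$ holds at $i$ iff, for some $0\le j\le i$, $\beta$
  holds at $j$ and $\alpha$ holds throughout $(j,i]$.
\end{itemize}
A \emph{model} of $\phi$ is a structure in which $\phi$ holds at $0$.

Let $\vee,\Zed,\R,\T$ be the De Morgan duals of $\wedge,\Y,\U,\Snc$; the
operator $\X$ is its own dual. The \emph{positive form} of a formula is
obtained by pushing negations down to the atoms and then replacing each
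negated constraint by the constraint with the complement relation. All of
$\wedge,\vee,\X,\Y,\Zed,\U,\R,\Snc,\T$ are \emph{monotone}: if the arguments
become true at more instants, the result stays true wherever it was true. For
the primitive operators this is visible in the definitions, and the dual of a
monotone operator is monotone.

The following fact is classical \cite{SC85,LPZ85}. We recall the usual tableau
argument for completeness; only the statement is used later.

\begin{theorem}\label{thm:prop}
Satisfiability of PLTLB formulae is decidable.
\end{theorem}

\begin{proof}
Let $\theta$ be written with the primitive operators. Consider sequences
$t_0,t_1,\dots$ of maps from the subformulae of $\theta$ to $\{0,1\}$, and put
$t_{-1}=0$. Require, for all $i\ge0$, that $t_i$ respect $\neg$ and $\wedge$,
and that
\[
\begin{gathered}
t_i(\X\alpha)=t_{i+1}(\alpha),\qquad t_i(\Y\alpha)=t_{i-1}(\alpha),\\
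t_i(\alpha\U\beta)=t_i(\beta)\vee(t_i(\alpha)\wedge t_{i+1}(\alpha\U\beta)),\\
t_i(\alpha\Snc\beta)=t_i(\beta)\vee(t_i(\alpha)\wedge t_{i-1}(\alpha\Snc\beta)).
\end{gathered}
\]
Require also that each subformula $\alpha\U\beta$ be \emph{settled} at
infinitely many $i$, meaning that $t_i(\beta)=1$ or $t_i(\alpha\U\beta)=0$.

The truth values along any word meet these requirements. Conversely, a
sequence meeting them gives the truth values along the word
$w(i)=\{p\mid t_i(p)=1\}$, by induction on subformulae. The cases of
$\neg,\wedge,\X,\Y$ are immediate, and that of $\Snc$ is an induction on $i$.
If $\alpha\U\beta$ holds at $i$, then $t_i(\alpha\U\beta)=1$ by backward
induction from a witness $j$. If $t_i(\alpha\U\beta)=1$, take the first
$j\ge i$ at which it is settled; the rule for $\U$ gives $\alpha$ on $[i,j)$
and $t_j(\alpha\U\beta)=1$, hence $\beta$ at $j$.

Form the finite graph on pairs of maps with an edge $(s,t)\to(t,u)$ whenever
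$s,t,u$ obey the rules for $t_{i-1},t_i,t_{i+1}$. Then $\theta$ is satisfiable
iff some vertex $(0,t)$ with $t(\theta)=1$ reaches a nonempty closed walk on
which every $\U$-subformula is settled somewhere. This is decidable by
inspecting the graph.
\end{proof}

\section{Decidability over Partial Valuations}\label{sec:dec}

For a variable $x$ of $\phi$, let $\lfloor\phi\rfloor_x$ and
$\lceil\phi\rceil_x$ be the least and the greatest among $0$ and the depths of
the terms of $\phi$ containing $x$. For $k\in\N$, the \emph{window} is the
finite set of cells
\[
W=\{(i,x)\mid x\text{ in }\phi,\
\lfloor\phi\rfloor_x\le i\le k+\lceil\phi\rceil_x\}.
\]

\begin{definition}[\cite{BFM10}]\label{def:partial}
A \emph{$k$-partial valuation} for $\phi$ assigns to each cell $z$ a set
$\sigma(z)\subseteq D$, which is a singleton if $z\in W$. A constraint $c$
with $c[i]=R(z_1,\dots,z_n)$ holds at $i$ under $\sigma$ iff
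\begin{equation}\label{eq:sem}
\sigma(z_1)\times\dots\times\sigma(z_n)\subseteq R.
\end{equation}
The formula $\phi$ is \emph{satisfiable over $k$-partial valuations} if its
positive form holds at $0$ for some word $w$ and some such $\sigma$.
\end{definition}

This is Definition~4 and equation~(1) of \cite{BFM10}, with the relation
between cells and values written as a set-valued map. The passage to positive
form is the convention adopted in the proof of Theorem~5 there. We return to
it in Section~\ref{sec:scope}.

\begin{theorem}[{\cite[Theorem~5]{BFM10}}]\label{thm:main}
Let $\D$ be decidable. Given a CLTLB($\D$) formula $\phi$ and $k\in\N$, one
can decide whether $\phi$ is satisfiable over $k$-partial valuations.
\end{theorem}

\begin{proof}
Take $\phi$ in positive form, and let $\phi'$ be the PLTLB formula obtained by
replacing each constraint $c$ by a fresh proposition $p_c$. Let $J$ be the set
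of pairs $(i,c)$, with $i\in\N$ and $c$ a constraint of $\phi$, such that all
cells of $c[i]$ lie in $W$. Since $W$ is finite, $J$ is finite and computable.
Call $H\subseteq J$ consistent if $\{c[i]\mid(i,c)\in H\}$ is, and put
\begin{equation}\label{eq:red}
\phi_H\;=\;\phi'\wedge\bigwedge_{(i,c)\in J\setminus H}\X^i\neg p_c.
\end{equation}
We claim that \emph{$\phi$ is satisfiable over $k$-partial valuations iff
$\phi_H$ is satisfiable for some consistent $H\subseteq J$.} The theorem
follows by trying every $H$, with the procedure for $\D$ and
Theorem~\ref{thm:prop}.

Suppose that $(w,\sigma)$ satisfies $\phi$, and let $H$ consist of the pairs
$(i,c)\in J$ such that $c$ holds at $i$. The values of $\sigma$ on $W$ show
that $H$ is consistent. Extend $w$ by making each $p_c$ true exactly where $c$
holds. The resulting word satisfies $\phi_H$.

Conversely, suppose that $w$ satisfies $\phi_H$ and that $v:W\to D$ solves
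$c[i]$ for all $(i,c)\in H$. Put $\sigma(z)=\{v(z)\}$ for $z\in W$, and
$\sigma(z)=\varnothing$ otherwise. Let $p_c\in w(i)$. By (\ref{eq:red}),
either $(i,c)\in H$, and then $c$ holds at $i$ by the choice of $v$; or
$(i,c)\notin J$, and then $c$ holds at $i$ because the product in
(\ref{eq:sem}) is empty. Thus $c$ holds wherever $p_c$ does. Since $w$
satisfies $\phi'$, in which each $p_c$ occurs under monotone operators only,
$(w,\sigma)$ satisfies $\phi$.
\end{proof}

As an example over DL, let $a$ be the constraint $x<\X x$, let $b$ be $x<x$,
and let $\phi=a\wedge\X^{k+1}b$. The window consists of the cells
$(0,x),\dots,(k+1,x)$, so
\[
J=\{(i,a)\mid 0\le i\le k\}\cup\{(i,b)\mid 0\le i\le k+1\}.
\]
No consistent $H$ contains $(k+1,b)$. For every consistent $H$, therefore,
$\phi_H$ has both $\X^{k+1}p_b$ and $\X^{k+1}\neg p_b$ as conjuncts, and
$\phi$ is unsatisfiable over $k$-partial valuations. The example also shows
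that constraints evaluated after instant $k$ can matter. The initial path of
length $k$ in the sketch of \cite{BFM10} has to be lengthened to account for
them; here they belong to $J$ by definition.

\section{Assumptions and Complexity}\label{sec:scope}

Nothing in this section is needed for Theorem~\ref{thm:main}.

The assumption on $\D$ cannot be weakened. A conjunction of literals over
variables in $V$ is a formula, and it is satisfiable over $k$-partial
valuations exactly when it is consistent.

The treatment of negation also matters. Under (\ref{eq:sem}), a constraint and
its complement both hold when one of their cells is empty. One might prefer
the \emph{classical reading}, in which $\neg c$ holds exactly when
(\ref{eq:sem}) fails. However, Theorem~\ref{thm:main} would then be false for
the decidable system DL.

\begin{theorem}\label{thm:neg}
Under the classical reading of negation, satisfiability of CLTLB(DL) formulae
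over $k$-partial valuations is undecidable, for every fixed $k$.
\end{theorem}

\begin{proof}
Write $\G$ for the derived operator ``always''. Given $\phi$, let
\[
\phi^*=\phi\wedge\bigwedge_{x\text{ in }\phi}
\G\big(x=x\wedge\neg(x<x)\big).
\]
By (\ref{eq:sem}), $x=x$ holds at $i$ iff $\sigma(i,x)$ has at most one
element, and $x<x$ fails at $i$ iff $\sigma(i,x)$ is nonempty. The cells with
negative index that occur in instances of constraints lie in the window. Hence
in any model of $\phi^*$ every cell occurring in an instance has exactly one
value, and these values give an ordinary model of $\phi$. Conversely, an
ordinary model of $\phi$, with values regarded as singletons, is a $k$-partial
model of $\phi^*$. Ordinary satisfiability over DL is undecidable
\cite{CC00,DG06}.
\end{proof}

Finally, because past operators are never removed, the formulae
(\ref{eq:red}) are small. We use the fact that PLTLB satisfiability is
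\textsc{PSPACE}-complete \cite{SC85,LPZ85}; see also \cite{M04}.

\begin{corollary}\label{cor:pspace}
If consistency of finite sets of $\D$-literals is in \textsc{PSPACE} and $k$
is written in unary, then satisfiability of CLTLB($\D$) formulae over
$k$-partial valuations is \textsc{PSPACE}-complete.
\end{corollary}

\begin{proof}
If $\phi$ has length $m$, all depths lie in $[-m,m]$, so $(i,c)\in J$ implies
$i\le k+2m$. Thus $J$ and each $\phi_H$ have size polynomial in $m+k$, and the
sets $H$ can be tested one after another in polynomial space. Hardness holds
already for formulae without constraints.
\end{proof}

The \textsc{NP} bound stated for DL in \cite[Corollary~9]{BFM10} is derived
from an encoding in which $k$ also bounds the representation of the
propositional path. By the hardness just noted, it does not extend to the
problem of Definition~\ref{def:partial} unless
$\textsc{NP}=\textsc{PSPACE}$.

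\section{Conclusions and Future Work}\label{sec:concl}

With negated constraints read as complement relations, satisfiability of
CLTLB($\D$) over $k$-partial valuations reduces to finitely many consistency
tests in $\D$ and satisfiability tests in PLTLB. The correctness of the
reduction rests on three facts: the window is finite, an empty product is
contained in every relation, and the operators are monotone.

The procedure enumerates all subsets of $J$ and is not meant as an
implementation. Whether a lazy search for $H$, guided by conflicts in $\D$,
can compete with the encodings of \cite{BFM10,BFM14} is a question for
experiments.

\end{document}
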